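# Confidence-Based Remasking Can Hide Computation in Text Generated by Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-based remasking changes the text of a diffusion language model (DLM) even when the model is optimally trained. The change is usually described as sharpening, much like lowering the temperature of an autoregressive model (ARM), and its effect on entropy is measured through proxies. We show that both the analogy and the proxies fail in the worst case, for an exact denoiser decoding one token per step. For every randomized circuit, we construct a small degree-five perturbation of independent fair bits on which low-confidence remasking approximately samples the circuit's output. The computation takes place in the pattern of masked positions and leaves no other trace in the text. If one-way functions exist, the text can be at total variation distance $1-o(1)$ from every polynomial-size model with computable likelihoods, including ARMs under temperature or truncation sampling. If local pseudorandom generators with polynomial stretch exist, its entropy per token can tend to zero while its $n$-gram entropy and cross-entropy approach those of fair bits. Finally, with no computational assumption, we determine how well the entropy can be measured. For large block length $B$, vocabulary size $2\le V\le 2^B$, and $2^b$ denoiser calls with $5\log_2B\le b\le B/2000$, the minimax error is $\Theta(\min\{\log V,\log(B/b)\})$ nats per token.

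## 1 Introduction

Diffusion language models (DLMs) write text by filling in masked positions, and they now rival autoregressive language models (ARMs) at the scale of billions of parameters (Austin et al., 2021; Nie et al., 2025). A widely used decoder, low-confidence remasking, proposes a token at every masked position, keeps the proposal with the highest predicted probability, and discards the rest (Chang et al., 2022).

Zhang et al. (2026) asked how the resulting text differs from that of an ARM. They traced a drop in entropy to this decoder, and proved that it cannot raise entropy when positions are independent and the model is optimally trained. Their study leaves two questions open. The first is whether the difference is intrinsic: if the decoder merely sharpens predictions, an ARM with a suitable sampling rule might generate the same text. The second is whether the entropy can be measured. Lacking sequence probabilities, they used $n$-gram entropy and a cross-entropy bound in its place.

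We answer both questions in the worst case while keeping the assumption of optimal training. This assumption is the main obstacle. The predictions of an optimal model are conditionals of one joint distribution, so their product is the same in every decoding order. We show that the decoder can nevertheless use the order as a working memory. Our contributions are the following.

- We prove that low-confidence remasking with an exact denoiser can run any randomized circuit, on data that are almost uniform and that a small ARM represents exactly (§4).
- Under cryptographic assumptions, we deduce that no efficient model with computable likelihoods can imitate the generated text, and that an almost total loss of entropy can be invisible to both proxies (§4).
- We determine, up to constant factors, the best worst-case accuracy with which the entropy can be estimated, for budgets from polynomially to exponentially many denoiser calls (§5).

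## 2 Related work

**Bias of confidence-based remasking.** Following Zhang et al. (2026), Jeon et al. (2026) prove exponential suppression of non-modal tokens in two toy models. Han (2026) treats product distributions with several commits per step, and Che et al. (2026) find that raising the temperature does not undo the bias. These works describe how the decoder favors likely tokens. We study which joint distributions it can generate.

**Comparison between DLMs and ARMs.** Yang et al. (2025) and Jiang et al. (2025) study the computational power of DLMs, and the latter simulate sampling circuits. In those simulations the predictor and unmasking policy are designed freely, and intermediate values are written as tokens. Here the decoder is fixed, the predictor must be exact, and no committed token is ever changed. Lin et al. (2021) separate ARMs from latent-variable and energy-based models, and Kim et al. (2025) exhibit data with hard conditionals. In our separation every conditional of the data is easy, so the hardness comes entirely from decoding.

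**Likelihood and entropy evaluation.** Entropy is easy to estimate from samples together with their probabilities (Canonne and Rubinfeld, 2014). Turok et al. (2026) compute such probabilities for deterministic unmasking rules, which select positions before sampling. For general samplers, comparing entropies is complete for statistical zero knowledge (Goldreich and Vadhan, 1999). We are not aware of an earlier lower bound for confidence-based remasking.

**Techniques.** We use double-rail circuits (Goldschlager, 1977), the incompressibility of pseudorandom strings (Yao, 1982), and dynamic programming over subsets (Held and Karp, 1962). Our query lower bound borrows small-range functions (Zhandry, 2012), the passage from multilinear extensions to communication (Aaronson and Wigderson, 2009), and the hypercontractive method of Gavinsky et al. (2007).

## 3 Preliminaries

### 3.1 Diffusion language models

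Let $\mathcal V$ be a vocabulary of size $V$, and let $p$ be a data distribution on $\mathcal V^B$. We study one block of length $B$. A *state* $y$ is a partially masked sequence. One call to the *exact denoiser* at $y$ returns $p(x^i=v\mid y)$ for every masked position $i$ and token $v$. A call at a state of probability zero returns nothing.

**Low-confidence remasking** starts from the fully masked state. At each step it independently samples a *proposal* at every masked position from the denoiser. It commits the proposal with the largest *confidence*, that is, the largest predicted probability. Ties are broken by any fixed, possibly random, rule that sees only the set of tied positions, such as leftmost or uniform. We write $p_{\rm lcr}$ for the law of the final text.

The dynamic variant also commits every proposal whose confidence exceeds a threshold, set to $0.9$ by Zhang et al. (2026). All confidences in our constructions are below $0.9$, so the constructions apply to this variant unchanged.

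### 3.2 Metrics and models for comparison

Logarithms are natural unless marked otherwise. Entropy and cross-entropy per token are
$$\mathcal H(P)=-\tfrac1B\,\mathbb E_{x\sim P}\log P(x),\qquad \mathcal H(P,Q)=-\tfrac1B\,\mathbb E_{x\sim P}\log Q(x).$$
The *$n$-gram entropy* of $P$ is the entropy of the $n$ consecutive tokens at a uniformly random offset in a sample. Sequential decoding with the exact denoiser generates $p$, so the cross-entropy bound of Zhang et al. reads $\mathcal H(p_{\rm lcr})\le\mathcal H(p_{\rm lcr},p)$.

A family of distributions $Q$ is *tractable* if circuits of size polynomial in $B$ compute $Q(x)$ within a factor of two. This includes polynomial-size ARMs under temperature, top-$k$, top-$p$, or any efficient rule that maps the visible prefix to next-token probabilities. It also includes polynomial-size DLMs with efficient deterministic unmasking rules. The model $Q$ need not be trained on $p$.

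## 4 Analyses on what remasking can generate

### 4.1 Components of the construction

The construction has four components.

- **Ranking.** The decoder compares confidences but ignores the size of their differences. If $p$ is proportional to $1+\eta f$ for small $\eta$, proposals are almost uniform, and the decoder commits the one that most increases the conditional mean of $f$.
- **Memory.** Work positions all receive the same token. A bit is stored in whether a position has been decoded yet.
- **Clock.** Exact conditionals have symmetric influence: if decoding $i$ changes the prediction at $j$, then decoding $j$ changes the prediction at $i$. Finished operations could therefore disturb the memory. A group of clock positions switches operations on and off, and absorbs the steps in which no useful token is proposed.
- **Erasure.** After the output is written, all remaining work positions are decoded. This destroys the stored bits.

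### 4.2 Results

**Theorem 1 (Informal).** *Take a randomized circuit with $s$ gates and an $N$-bit output $Y$, and an accuracy $\delta$. There is a binary data distribution $p$ with block length $B=N+O(s\log^2(sN/\delta))$ such that:*

1. *$p$ is a polynomial of degree at most five, is pointwise within a factor $1\pm\delta$ of uniform, and has a polynomial-time exact denoiser;*
2. *$p_{\rm lcr}$ is within total variation $\delta$ of $(Y,Z)$, where $Z$ is an almost constant string independent of $Y$.*

Appendix B.1 gives the full statement and the proof. On the same model, any strategy that selects one position and then samples a fresh token there generates $p$ exactly. This covers random remasking, high-entropy remasking, and the resampling fix of Zhang et al. (2026). The computation is therefore due entirely to selecting after sampling.

Applying Theorem 1 to a pseudorandom generator answers the first question.

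**Theorem 2 (Informal).** *If one-way functions exist, there are almost uniform binary data distributions with efficient exact denoisers for which $p_{\rm lcr}$ is at total variation distance $1-o(1)$ from every tractable model $Q$. If local pseudorandom generators with polynomial stretch exist, one can also have*
$$\mathcal H(p_{\rm lcr})=o(1),\qquad \mathcal H(p_{\rm lcr},Q)\ge\log2-o(1),$$
*while the $n$-gram entropy tends to $n\log 2$ for every fixed $n$.*

Appendix B.2 gives the full statement and the proof. In the second case, both proxies report that decoding has had a vanishing effect, although it has removed almost all of the entropy.

## 5 Analyses on measuring entropy

### 5.1 Setup

An estimator may call the exact denoiser at $2^b$ adaptively chosen states and use unlimited computation. Within this budget it can generate text, observe the decoding order, and evaluate either proxy. Let $\mathcal E(B,V,b)$ be the infimum of those $\varepsilon$ for which some estimator, for every $p$, returns $\mathcal H(p_{\rm lcr})$ within $\varepsilon$ with probability at least $2/3$.

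### 5.2 Results

**What the cross-entropy misses.** Let $X$ be the generated text and $\sigma$ the order in which it was decoded.

**Proposition 1.** *For every $p$, with the exact denoiser and leftmost tie-breaking, there is $\theta\in[0,1]$ such that*
$$\mathcal H(p_{\rm lcr},p)-\mathcal H(p_{\rm lcr})=\tfrac1B H(\sigma\mid X)-\theta .$$

Up to one nat per token, the slack in the cross-entropy bound is the uncertainty about the order that remains after reading the text. This suggests summing over orders. Summing within segments of $r$ steps costs about $2^r$ calls per segment and leaves a bias of at most $\log\lceil B/r\rceil$. In the worst case, no method improves on both this estimator and a trivial guess by more than a constant factor.

**Theorem 3 (Informal).** *For large $B$, $2\le V\le2^B$, and $5\log_2B\le b\le B/2000$,*
$$\mathcal E(B,V,b)=\Theta\big(\min\{\log V,\ \log(B/b)\}\big).$$

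Appendix C gives the full statement and both proofs. Even for binary text, a small constant error requires $2^{\Omega(B)}$ calls, while $2^B\,\mathrm{poly}(B)$ calls suffice. When $V\ge B$, polynomially many calls can leave the perplexity $e^{\mathcal H(p_{\rm lcr})}$ uncertain by a factor $B^{\Omega(1)}$. For sequential decoding of the same model, polynomially many calls give any constant accuracy.

## 6 Conclusion and discussion

Selecting positions after sampling gives a DLM a random internal state that its finished text does not reveal. Exact conditionals do not prevent this state from supporting general computation. As a result, the generated text can lie beyond every tractable model if one-way functions exist, and measuring its entropy takes exponentially many calls in the worst case.

Any guarantee that the usual proxies track the entropy must therefore use more than optimal training and closeness of the data to independence. The estimator of Appendix C.1 needs no assumption on the model. It brackets the entropy from both sides, and for a block of length eight it is unbiased at a cost of at most 256 extra calls per sample.

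## 7 Limitation and future work

Our distributions are constructed for the purpose, and we do not claim that models trained on natural text compute in this way. The lower bounds are asymptotic, and their constants say nothing at block lengths such as 32. Theorems 1 and 2 need only inverse-polynomial differences between confidences, but the hard instances of Theorem 3 use exponentially small ones. Theorem 2 does not cover ARMs that generate and discard hidden random tokens, since these can simulate the decoder. It remains to treat several commits per step and to find properties of natural text that make the entropy easy to estimate.

## References

- S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 2009.
- B. Applebaum. Pseudorandom generators with long stretch and low locality from random local one-way functions. *SIAM Journal on Computing*, 2013.
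- J. Austin, D. Johnson, J. Ho, D. Tarlow, and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.
- C. Canonne and R. Rubinfeld. Testing probability distributions underlying aggregated data. *ICALP*, 2014.
- H. Chang, H. Zhang, L. Jiang, C. Liu, and W. Freeman. MaskGIT: Masked generative image transformer. *CVPR*, 2022.
- X. Che, F. Haque, D. Xu, X. Niu, and H. Zhang. Who gets unmasked? Sampler-induced bias in diffusion language models. arXiv:2610.24795, 2026.
- D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.
- O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.
- O. Goldreich and S. Vadhan. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. *CCC*, 1999.
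- L. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 1977.
- Z. Han. Sampler drift and learning error in self-distilled masked diffusion language models. arXiv:2611.39463, 2026.
- J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.
- M. Held and R. Karp. A dynamic programming approach to sequencing problems. *Journal of SIAM*, 1962.
- M. Jeon, D. Jeon, B. Kim, M. Kim, and A. No. Low-confidence remasking traps flexibility: Realizing arbitrary-order potential for diverse rollouts in diffusion LLMs. arXiv:2609.34509, 2026.
- H. Jiang, N. Haghtalab, and L. Chen. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014, 2025.
- J. Kim, K. Shah, V. Kontonis, S. Kakade, and S. Chen. Train for the worst, plan for the best: Understanding token ordering in masked diffusions. arXiv:2502.06768, 2025.
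- C.-C. Lin, A. Jaech, X. Li, M. Gormley, and J. Eisner. Limitations of autoregressive models and their alternatives. *NAACL*, 2021.
- S. Nie et al. Large language diffusion models. arXiv:2502.09992, 2025.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- G. Turok, Y. Schiff, C. De Sa, and V. Kuleshov. DUEL: Exact likelihood reshapes masked diffusion scaling laws and beyond. arXiv:2603.01367, 2026.
- C. Yang, C. Zhou, D. Wipf, and Z. Li. On powerful ways to generate: Autoregression, diffusion, and beyond. arXiv:2510.06190, 2025.
- A. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.
- M. Zhandry. How to construct quantum random functions. *FOCS*, 2012.
- Z. Zhang, C. Liang, X. Chen, M. Gu, M. Luo, J. Zhang, and T. He. Differences in text generated by diffusion and autoregressive language models. arXiv:2605.12522, 2026.

## A Compiling programs into data distributions

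### A.1 Potentials

Fix an alphabet of $q\ge2$ tokens, one of which is called $\star$. A *move* $(i,v)$ fills a masked position $i$ with $v$, taking the state $y$ to $y[i\to v]$. Define
$$\psi_{i,v}(y)=\begin{cases}0&\text{if $i$ is masked},\\ 1&\text{if } y^i=v,\\ -1/(q-1)&\text{otherwise},\end{cases}\qquad \psi_i=\psi_{i,\star}.$$
A *potential* is a polynomial $f$ in these functions in which no monomial involves a position twice. The *gain* of a move is $f(y[i\to v])-f(y)$. Each $\psi_{i,v}$ averages to zero over the $q$ tokens at position $i$, so the gains at any masked position also average to zero.

**Lemma 1.** *Let $f$ be a potential that vanishes at the fully masked state, let $|f|\le K$ at all states, and let $0<\eta\le1/4$. Then $p(x)=q^{-B}(1+\eta f(x)/K)$ is a distribution with exact denoiser*
$$p(x^i=v\mid y)=\frac1q\cdot\frac{1+\eta f(y[i\to v])/K}{1+\eta f(y)/K}.\tag{1}$$
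*Moreover, $p_{\rm lcr}$ is within total variation $2\eta B^2$ of the output of the process that draws uniform proposals and commits the one with the largest gain.*

*Proof.* Let $y$ have $m$ decoded positions. Averaging over its masked positions one at a time shows that its completions have total mass $q^{-m}(1+\eta f(y)/K)$. This gives the normalization and (1). At a given state, (1) is the same increasing function of the gain at every position. Each proposal is within total variation $\eta/(1-\eta)\le2\eta$ of uniform, and a run draws at most $B^2$ proposals. ∎

For a function $h$ on the subsets of a set $W$ of positions, define the potential
$$\tilde h=\sum_{S\subseteq W}h(S)\prod_{i\in S}\psi_i\prod_{i\in W\setminus S}(1-\psi_i).$$
It satisfies $|\tilde h|\le3^{|W|}\max|h|$. Suppose that the decoded positions of $W$ form the set $S$ and all hold $\star$. Then $\tilde h=h(S)$, and the move $(i,\star)$ has gain $h(S\cup\{i\})-h(S)$. Any other token at $i$ has that gain multiplied by $-1/(q-1)$.

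### A.2 Programs

A *program* is a list of potentials $f_1,\dots,f_T$, called *phases*, on a set $W$ of work positions and a set $O$ of output positions. In phase $t$, a move is *enabled* if its gain under $f_t$ exceeds $1$.

A *run* starts from the fully masked state and goes through the phases in order. An *attempt* draws uniform proposals at all masked positions. If some proposal is enabled, the one with the largest gain is committed, with ties broken as in the decoder. Otherwise the attempt is *idle*. The phase ends when no move is enabled. The output $Y$ is the final content of $O$.

A program is *valid* if no gain equals $1$ during any run, and every run ends with all positions decoded and $\star$ at every work position. Phase $t$ has *cost* $w_t$ if, in every run,
$$\sum_{\text{moves of phase }t}\frac1m\le w_t,$$
where $m$ is the number of positions with an enabled move just before the move is made.

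Our programs end with the *erasing phase* $2\sum_{i\in W}\psi_i$. It writes $\star$ at every remaining work position and has cost $1+\log|W|$.

The decoder cannot idle or change its potential. The next lemma removes both features.

**Lemma 2.** *Given a valid program and an integer $\kappa\ge1$, put*
$$c_t=\sum_{u\le t}\lceil2q(w_u+2+\kappa)\rceil,\qquad B=|O|+|W|+2(T-1)+c_T+q\kappa .$$
*Let $f$ be the potential (2) below, shifted to vanish at the fully masked state, and let $p$ be given by Lemma 1. Then $p_{\rm lcr}$ is within total variation $2\eta B^2+2Be^{-\kappa}$ of a pair $(Y,Z)$. Here $Y$ is the output of a run, and $Z$, the content of the other positions, is independent of that run and has at most $q\kappa$ tokens other than $\star$.*

*Proof.* Add *switch* positions $a_t,a'_t$ for $1\le t<T$, and $c_T+q\kappa$ *clock* positions. Set
$$\mathrm{cl}=\sum_{i\text{ in the clock}}\psi_i,\qquad \pi_t=\psi_{a_t}\psi_{a'_t},\qquad \ell_t=1+\frac{\mathrm{cl}-c_t+1/2}{B},$$
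with $\pi_0=1$ and $\pi_T=0$. Choose an integer $M\ge2\max_t\|f_t\|_\infty+5$, and define
$$f=\mathrm{cl}+\sum_{t=1}^T(\pi_{t-1}-\pi_t)(f_t+tM)+\sum_{t=1}^{T-1}\psi_{a_t}(1-\psi_{a'_t})\,\ell_t.\tag{2}$$
No monomial repeats a position, so $f$ is a potential. By Lemma 1 we may take proposals to be uniform, at a cost of $2\eta B^2$.

**Step 1: gains.** Suppose that $c$ clock positions are decoded and all hold $\star$. Then $0<\ell_u<2$, with $\ell_u>1$ if $c\ge c_u$ and $\ell_u<1$ otherwise. Call a move that writes $\star$ in the clock a *tick*.

Suppose that the switch pairs before $t$ hold $\star$ and all other switches are masked. By (2):

- moves on $W\cup O$ have their gains under $f_t$;
- a tick has gain $1$;
- for $u\ge t$, the move $(a_u,\star)$ has gain $\ell_u$ and $(a'_u,\star)$ has gain $0$.

If in addition $a_t$ holds $\star$, only two gains change. A tick has gain $1+1/B$, and $(a'_t,\star)$ has gain $M+f_{t+1}-f_t-\ell_t\ge3$. In both situations, tokens other than $\star$ have nonpositive gain at clock and switch positions.

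**Step 2: the decoder follows the program.** While $c<c_T$, at least $q\kappa$ clock positions are masked. A tick is then proposed except with probability $(1-1/q)^{q\kappa}\le e^{-\kappa}$. In each such step, condition the clock proposals to contain a tick. This costs at most $Be^{-\kappa}$ in total variation and leaves the other proposals independent and uniform. No move with gain below $1$ is now committed while $c<c_T$.

Assume that phase $t-1$ finished before the clock reached $c_{t-1}$. While $c_{t-1}\le c<c_t$, Step 1 shows that the moves that beat a tick are first $(a_{t-1},\star)$, then $(a'_{t-1},\star)$, and then the enabled moves of phase $t$. For $t=1$, set $c_0=0$ and omit the two switch moves. Every step in which no such move is proposed is a tick. So the decoder performs phase $t$, with ticks in place of idle attempts, provided that it finishes before the clock reaches $c_t$. It then ticks until $c=c_t$.

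**Step 3: each phase finishes in time.** Suppose that $m\ge1$ positions have a move that beats a tick. The number $D$ of ticks before the next such move satisfies $\Pr(D\ge j)\le e^{-jm/q}$. Thus $D$ is dominated by an exponential variable of mean $q/m$, and
$$\mathbb E\,e^{D/(2q)}\le\Big(1-\frac1{2m}\Big)^{-1}\le e^{1/m}.$$
Hence $\exp\big(\sum D/(2q)-\sum1/m\big)$, summed over successive moves, is a supermartingale. Including the two switch moves, $\sum1/m\le w_t+2$. By Markov's inequality, the number of ticks before the phase finishes reaches $2q(w_t+2+\kappa)$ with probability at most $e^{-\kappa}$. All phases therefore finish in time except with probability $Te^{-\kappa}\le Be^{-\kappa}$.

**Step 4: independence.** Whether a step is a tick depends on the clock only through $c$. Which position ticks depends only on the clock proposals and the tie-breaking rule. Once $c=c_T$, only $q\kappa$ clock positions remain masked, and $f$ equals $\mathrm{cl}$ plus a constant. The successive clock states thus follow a Markov chain that does not involve the program.

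Sample this chain independently of the run and its waiting times, and advance it whenever the decoder commits in the clock. This reproduces the conditioned process whenever all phases finish in time. Let $Z$ consist of the chain's final state and $\star$ at all work and switch positions. ∎

## B Proofs on what remasking can generate

### B.1 Proof of circuit simulation

**Theorem 1.** *Fix $d\ge1$. Consider a circuit with $s\ge2$ gates, each a fair random bit or an AND, OR, or NOT of at most two earlier gates. Let each coordinate of $Y\in\{\pm1\}^N$ be a function of at most $d$ gates, and let $1/\delta\ge2$ be an integer. In time $\mathrm{poly}(s,N,1/\delta)$ one can construct a distribution $p=2^{-B}(1+g)$ on $\{\pm1\}^B$, with $B=N+O(s\log^2(sN/\delta))$, such that:*

1. *$g$ is a polynomial of degree at most $2d+3$, and $|g|\le\delta$;*
2. *the exact denoiser runs in polynomial time, and distinct confidences at the same state differ by at least $\delta/\mathrm{poly}(B)$;*
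3. *$p_{\rm lcr}$ is within total variation $\delta$ of $(Y,Z)$, where $Z$ is independent of $Y$ and has $O(\log(sN/\delta))$ entries equal to $-1$.*

An ordinary circuit has $d=1$.

*Proof.* Take $q=2$ and $\star=+1$, so that $\psi_i$ is the token at $i$, or $0$ if $i$ is masked.

Replace each fair bit by the parity of $\lceil\log(2s/\delta)\rceil$ independent bits that equal $1$ with probability $2/3$. A parity of $m$ such bits is within $3^{-m}$ of fair, so the law of $Y$ changes by at most $\delta/2$. The new circuit has $s'=O(s\log(s/\delta))$ gates.

Give each gate $\gamma$ four work positions $\gamma^0,\gamma^1,\gamma',\gamma''$. The program processes the gates in order and decodes $\gamma^a$ exactly when $\gamma$ has value $a$.

**Random gates.** Use the phase
$$3\psi_{\gamma^1}+2\psi_{\gamma^0}-\tfrac52\psi_{\gamma^1}\psi_{\gamma^0}.$$
The enabled moves are $(\gamma^1,\star)$ and $(\gamma^0,\star)$, with gains $3$ and $2$. The first is committed with probability $(1/2)/(3/4)=2/3$, independently of earlier phases. After either move, the gains at the other position are $\pm1/2$, so the phase ends.

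**Logic gates.** For $a\in\{0,1\}$, the condition that $\gamma$ has value $a$ is a monotone Boolean function $h$ of at most two earlier work positions. For example, an AND gate is $1$ when both of its inputs' $1$-positions are decoded, and $0$ when either $0$-position is decoded. Use the phase $2\psi_{\gamma^a}\tilde h$.

If $h=0$, all gains vanish. If $h=1$, the only enabled move is $(\gamma^a,\star)$, and after it all gains vanish by monotonicity. Two more phases of this form copy $\gamma^1$ to $\gamma'$ and $\gamma''$. Every phase so far has cost $1$.

**Outputs.** Read a gate as $1$ when both $\gamma'$ and $\gamma''$ are decoded, and as $0$ otherwise. Let $h_j\in\{\pm1\}$ be the $j$-th output under this reading, a function of at most $2d$ work positions. Use the phase
$$2\sum_{j\in O}\psi_j\tilde h_j .$$
In each pair $\gamma',\gamma''$, both positions are decoded or both are masked. Decoding one more work position therefore changes no reading, and all work moves have gain $0$, however many outputs have been written. At a masked output, the correct token has gain $2$ and the other has gain $-2$. The phase writes $Y$ and has cost $1+\log N$.

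Finish with the erasing phase. The program is valid and has $O(s')$ phases. Apply Lemma 2 with $\kappa=\lceil C\log(sN/\delta)\rceil$ and $\eta=\delta/(8B^2)$. Then $B=N+O(s'\kappa)$, and for a large constant $C$ the error in Lemma 2 is at most $\delta/2$. This proves item 3.

Every phase has degree at most $2d+1$, so (2) has degree at most $2d+3$. Its values are multiples of $1/(2B)$ and are bounded by some $K=\mathrm{poly}(B)$. Items 1 and 2 now follow from Lemma 1. ∎

### B.2 Proof of the separation

A *pseudorandom generator* is a polynomial-size circuit family $G:\{0,1\}^\lambda\to\{\pm1\}^N$ whose output on a uniform seed cannot be distinguished from uniform, with non-negligible advantage, by polynomial-size circuits. If one-way functions secure against such circuits exist, there is a generator with $N=\lambda^2$ (Håstad et al., 1999).

A generator is *local with polynomial stretch* if each output bit depends on $O(1)$ seed bits and $N=\lceil\lambda^{1+a}\rceil$ for a constant $a>0$. See Goldreich (2000) and Applebaum (2013) for candidates.

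**Theorem 2.** *(a) Suppose that one-way functions secure against polynomial-size circuits exist. Then there is a family of distributions $p$ as in Theorem 1, with $\delta=1/\lambda$ and $\lambda\le B\le\mathrm{poly}(\lambda)$, such that $\mathrm{TV}(p_{\rm lcr},Q)\to1$ as $\lambda\to\infty$ for every tractable $Q$.*

*(b) Suppose that a local generator with polynomial stretch exists. Then the family can be chosen so that, in addition,*
$$\mathcal H(p_{\rm lcr})\to0,\qquad \mathcal H(p)\to\log2,\qquad \mathcal H(p_{\rm lcr},p)\to\log2,$$
*every tractable $Q$ has $\mathcal H(p_{\rm lcr},Q)\ge\log2-o(1)$, and for each fixed $n$ the $n$-gram entropy of $p_{\rm lcr}$ tends to $n\log2$.*

*Proof.* Apply Theorem 1 to the generator. The pair $(Y,Z)$ lies in a set $\mathcal S$ of size at most $2^\lambda B^{O(\log\lambda)}=2^{o(N)}$.

Fix a tractable $Q$. Call $x$ *heavy* if the computed approximation of $Q(x)$ is at least $\lambda2^{-N}$. For each $z$, at most a fraction $2/\lambda$ of the strings $y$ make $(y,z)$ heavy. Heaviness is decided by a polynomial-size circuit with $z$ hard-wired. By pseudorandomness and the independence of $Z$, the pair $(Y,Z)$ is heavy with probability $o(1)$.

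The non-heavy part of $\mathcal S$ therefore has probability $1-o(1)$ under $p_{\rm lcr}$. Under $Q$ it has probability at most $|\mathcal S|\cdot2\lambda2^{-N}=o(1)$. This proves the total variation claim for either generator. It also gives
$$\mathbb E_{p_{\rm lcr}}[-\log Q(X)]\ge(1-o(1))\big(N\log2-\log(2\lambda)\big).\tag{3}$$

For a local generator, the only gates are the $\lambda$ seed bits. Hence $B=N+O(\lambda\log^2\lambda)=(1+o(1))N$, and (3) gives the bound on $\mathcal H(p_{\rm lcr},Q)$. Since $X\in\mathcal S$ except with probability $\delta$,
$$H(X)\le\log2+\log|\mathcal S|+\delta B\log2=o(B).$$
The two limits equal to $\log 2$ follow from $|2^Bp-1|\le\delta$.

Finally, place the outputs in the first $N$ positions. A random window of length $n$ lies among them with probability $1-o(1)$. Testing whether it equals a given string is efficient, so its law tends to uniform. ∎

## C Proofs on measuring entropy

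**Theorem 3.** *Let $B$ exceed an absolute constant, let $2\le V\le2^B$, and let $b$ be an integer with $5\log_2B\le b\le B/2000$. Let $q$ be the largest power of two not exceeding $\min\{V,B^{1/4},B/(1000b)\}$. Then*
$$\tfrac1{30}\log q\le\mathcal E(B,V,b)\le\min\{\log V,\ 2\log(B/b)\}.$$

The minimum defining $q$ is at least $2$, so $q$ is at least its square root. Also, $\log(u/1000)\ge\frac1{11}\log u$ for $u\ge2000$. Therefore $\log q\ge\frac1{22}\min\{\log V,\log(B/b)\}$, and the two bounds match up to a constant.

### C.1 The order identity and the upper bound

*Proof of Proposition 1.* Rank proposals by confidence, breaking ties by position. The probability of a step is the confidence of its committed proposal times $U$, the probability that all other positions propose something of lower rank. By the chain rule, the committed confidences multiply to $p(X)$. Hence
$$H(X)+H(\sigma\mid X)=\mathbb E[-\log p(X)]+\sum_{t=1}^B\mathbb E[-\log U_t].$$
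Given the current state, let $F$ be the distribution function of the winning rank. Then $U_t\ge F(\text{winning rank})$, and the right side is at most $u$ with probability at most $u$. So $0\le\mathbb E[-\log U_t]\le1$. ∎

**Lemma 3.** *For any denoiser, exact or not, and any $1\le r\le B$, one run and $\lceil B/r\rceil2^r$ further calls yield a random variable $\hat H$ with standard deviation at most $\log(VB)+2$ and*
$$\mathcal H(p_{\rm lcr})\le\mathbb E\hat H\le\mathcal H(p_{\rm lcr})+\log\lceil B/r\rceil .$$

*Proof.* Divide the run into $\lceil B/r\rceil$ segments of at most $r$ steps. Let $\tau$ record the segment in which each position is decoded.

Given the text $x$, one call at its restriction $x_S$ determines the probability $P(S,i)$ that the next step from $x_S$ commits $(i,x^i)$. For a segment that takes the decoded set from $S_0$ to $S_1$, put $\alpha(S_0)=1$ and
$$\alpha(S)=\sum_{i\in S\setminus S_0}\alpha(S\setminus\{i\})\,P(S\setminus\{i\},i),\qquad S_0\subsetneq S\subseteq S_1 .$$
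This takes at most $2^r$ calls. By the Markov property, the product of the values $\alpha(S_1)$ over all segments is $\Pr(x,\tau)$.

Let $\hat H=-\frac1B\log\Pr(X,\tau)$. Then $B\,\mathbb E\hat H=H(X)+H(\tau\mid X)$, and $\tau$ takes at most $\lceil B/r\rceil^B$ values. This bounds the mean. The pair $(X,\tau)$ takes at most $(VB)^B$ values, so $\Pr(B\hat H>B\log(VB)+u)\le e^{-u}$. Since $\hat H\ge0$, this bounds the standard deviation. ∎

For the upper bound in Theorem 3, take $r=\lfloor b/4\rfloor$ and average $3B^2$ independent copies of $\hat H$. This uses at most $6B^32^{b/4}\le2^b$ calls. Each copy has standard deviation at most $B$. By Chebyshev's inequality, with probability at least $2/3$ the error is at most $\log(5B/b)+1\le2\log(B/b)$. Returning $0$ gives error at most $\log V$.

### C.2 A program that reads a hidden table

The lower bound uses data supported on $q$ tokens. Put $k=\lfloor B/(6q)\rfloor$. The work positions include $k$ *cells* of $3q$ positions each, numbered within each cell by $\mathbb Z_{3q}$.

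The program has $q$ *stages*. Stage $t$ has its own set $O_t$ of $k$ outputs and its own *check area* of $3q$ pairs of work positions, indexed by $\mathbb Z_{3q}$. A *$t$-key* is a set $A$ with exactly $t$ positions in each cell. Its *checksum* $\chi(A)\in\mathbb Z_{3q}$ is the sum of the numbers of its positions.

A *table* assigns a token $C_j(A)$ to every $j\in O_t$ and every $t$-key $A$. We call $C_j$ a *column*. Stage $t$ has three phases.

**Key phase.** Let $h(S)$ be twice the largest $m\in\{0,\dots,k\}$ such that each of the first $m$ cells contains at least $t$ elements of $S$. Use $\tilde h$. This phase decodes one new position in each cell in turn, producing a $t$-key $A_t$.

The active cell always has at least $2q$ masked positions, so the cost is $k/(2q)$ and an attempt is idle with probability at most $e^{-2}$. Whatever the tie-breaking rule, any given position is decoded next with conditional probability at most
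$$\frac{1/q}{1-e^{-2}}\le q^{-3/4}.\tag{4}$$
The law of the keys does not depend on the table.

**Check phase.** Write $A$ and $D$ for the decoded subsets of the cells and of this stage's check area. If $A$ is a $t$-key, let $h(A,D)$ be twice the number of elements of $D$ in pair $\chi(A)$. Otherwise let it be twice the largest number of elements of $D$ in any pair. Use $\tilde h$.

Throughout this phase, $D$ lies in pair $\chi(A_t)$. Adding a cell position or a position of another pair leaves $h$ unchanged. The phase therefore decodes exactly pair $\chi(A_t)$, at cost $3/2$.

**Output phase.** Let $A^+$ be the key $A$ together with pair $\chi(A)$. For distinct $t$-keys, these sets have equal size and symmetric difference at least $4$. Indeed, two keys with symmetric difference $2$ differ within one cell, so their checksums differ.

Let $J_A(S)$ indicate that $S$, restricted to the cells and this check area, is $A^+$ with at most one position added. The functions $J_A$ have disjoint supports. Use the phase
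$$2\sum_{j\in O_t}\Lambda_j,\qquad \Lambda_j=\sum_{t\text{-keys }A}\tilde J_A\,\psi_{j,C_j(A)}.$$
During this phase, adding one work position changes no $J_A$, so all work moves have gain $0$. At output $j$, the token $C_j(A_t)$ has gain $2$ and all others have negative gain. The phase writes the row $(C_j(A_t))_{j\in O_t}$, at cost $1+\log B$.

After the last stage, run the erasing phase, with cost $1+\log B$. The program is valid. Apply Lemma 2 with $\kappa=\lceil3\log B\rceil$ and $\eta=B^{-4}$, choosing $M$ and $K$ to be the same for all tables.

The outputs use $qk$ positions, the cells use $3qk$, and the rest use $qk+O(q^2\log B)$. The total is at most $5B/6+o(B)$, so we can add unused work positions to make it exactly $B$. The error in Lemma 2 is at most $4/B^2$, and $H(Z)\le q\kappa\log(Bq)=o(B)$. Two laws on $q^B$ points at total variation distance $\Delta$ differ in entropy by at most $\Delta B\log q+\log2$. Thus, uniformly over tables,
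$$\mathcal H(p_{\rm lcr})=H(Y)/B+o(1).\tag{5}$$

### C.3 Two distributions on tables

Identify the tokens with $\mathbb F_2^\nu$, where $\nu=\log_2q$. Put $\Gamma=4^b$ and $R=\Gamma^{10\nu+2}$.

**Uniform tables.** Under $\mu_1$, all entries are independent and uniform. Consider two independent runs on the same table. By (4), their keys agree at all stages in a given set $I$ with probability at most $q^{-3k|I|/4}$. At the stages where the keys differ, the rows agree independently with probability $q^{-k}$ each.

Summing over $I$, the expected collision probability of $Y$ is at most $2^qq^{-3qk/4}$. Entropy is at least minus the logarithm of the collision probability. By Markov's inequality, with probability at least $0.99$ over the table,
$$H(Y)\ge\tfrac34qk\log q-q\log2-\log100 .$$
Since $qk\ge B/6-q$, for these tables (5) gives
$$\mathcal H(p_{\rm lcr})\ge\tfrac19\log q.\tag{6}$$

**Tables with few rows.** Under $\mu_0$, choose independently and uniformly a bucket $\beta(A)\in[R]$ and a shift $\zeta(A)\in\mathbb F_2^\nu$ for every key. Also choose an independent uniform function $u_j:[R]\to\mathbb F_2^\nu$ for every column. Set
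$$C_j(A)=u_j(\beta(A))+\zeta(A).$$
Each stage has at most $Rq\le q^{25b}$ distinct rows. Hence $H(Y)\le25bq\log q\le\frac B{40}\log q$, and for every such table
$$\mathcal H(p_{\rm lcr})\le\tfrac1{30}\log q.\tag{7}$$

**Lemma 4.** *Let $\mathcal R=\prod_j\mathcal R_j$, where $\mathcal R_j$ is a set of possible values of column $j$. If $\mu_1(\mathcal R)\ge e^{-\Gamma}$, then $\mu_0(\mathcal R)\ge(1-2/\Gamma)\,\mu_1(\mathcal R)$.*

*Proof.* Let $\alpha_j\ge e^{-\Gamma}$ be the uniform measure of $\mathcal R_j$. Define
$$\phi_j=\mathbf 1_{\mathcal R_j}/\alpha_j,\qquad \Phi_j=\mathbb E_{u_j}\,\phi_j(u_j\circ\beta+\zeta).$$
The columns are independent given $(\beta,\zeta)$, so $\mu_0(\mathcal R)/\mu_1(\mathcal R)=\mathbb E\prod_j\Phi_j$. Since $\zeta$ is uniform, $\mathbb E\Phi_j=1$.

To bound the variance, take two independent copies of $u_j$ and call their sum $u$. Then
$$\mathbb E\Phi_j^2=\mathbb E\,\phi_j(C)\,\phi_j(C+u\circ\beta),$$
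where $C$ is a uniform column independent of $(u,\beta)$. Given $u$, the entries of $u\circ\beta$ are independent. View a column as a point of a Boolean cube and expand $\phi_j$ in the Fourier basis. The conditional expectation given $u$ equals
$$\sum_\xi\hat\phi_j(\xi)^2\prod_A\omega(\xi_A),\qquad \omega(a)=\frac1R\sum_{i\in[R]}(-1)^{a\cdot u(i)},\tag{8}$$
where $\xi_A\in\mathbb F_2^\nu$ is the part of $\xi$ belonging to key $A$.

Put $\rho=\Gamma^{-5}$, so that $R\rho^{2\nu}=\Gamma^2$. By Hoeffding's inequality, $|\omega(a)|\le\rho^\nu$ for all $a\ne0$, except with probability $2qe^{-\Gamma^2/2}$. On this good event, the product in (8) is at most $\rho^{|\xi|}$, where $|\xi|$ is the Hamming weight.

The Bonami–Beckner inequality (O'Donnell, 2014, Chapter 9) states that
$$\sum_\xi\rho^{|\xi|}\hat\phi(\xi)^2\le\|\phi\|_{1+\rho}^2$$
for every real function $\phi$ on a Boolean cube and $0\le\rho\le1$. So on the good event, (8) is at most $\alpha_j^{-2\rho/(1+\rho)}\le e^{2\rho\Gamma}$. Otherwise it is at most $1/\alpha_j\le e^\Gamma$, by Parseval's identity. Therefore
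$$\operatorname{Var}\Phi_j\le e^{2\Gamma^{-4}}-1+2qe^{\Gamma-\Gamma^2/2}\le4\Gamma^{-4}.$$

Nonnegative numbers satisfy $\prod_j\Phi_j\ge1-\sum_j|\Phi_j-1|$. There are at most $B\le\Gamma$ columns, and each has $\mathbb E|\Phi_j-1|\le2\Gamma^{-2}$. The lemma follows. ∎

### C.4 Proof of the lower bound

Fix the random choices of an estimator. By (1) and (2), the answer to a call is determined by the values of all $\Lambda_j$ at the queried state and its at most $Bq$ one-token extensions. Give the estimator all of these values, and call their sequence the *transcript*.

At a given state, $\Lambda_j$ depends only on column $j$. It is a multiple of $(q-1)^{-B}$. It is also bounded by $3^B$ in absolute value, because the $J_A$ have disjoint supports. So it takes at most $(3q)^{2B}$ values, and the base-two logarithm of the number of transcripts is at most
$$2^b\cdot(Bq+1)\cdot B\cdot2B\log_2(3q)\le2^bB^5\le\Gamma .$$

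A transcript determines the queried states, and each of its entries constrains a single column. The tables that produce it therefore form a product set as in Lemma 4. Transcripts with $\mu_1$-probability below $e^{-\Gamma}$ have total $\mu_1$-probability at most $(2/e)^\Gamma$. Applying Lemma 4 to the others, the laws of the transcript under $\mu_0$ and $\mu_1$ are within total variation
$$2/\Gamma+(2/e)^\Gamma=o(1).$$
Averaging over the estimator's random choices, the same bound holds for its output.

Suppose that the estimator has error at most $\frac1{30}\log q$ with probability at least $2/3$ for every $p$. By (7), its output is at most $\frac1{15}\log q$ with probability at least $2/3$ under $\mu_0$. By (6), and since $\frac19-\frac1{30}>\frac1{15}$, the same event has probability at most $1-0.99\cdot\frac23=0.34$ under $\mu_1$. This contradicts the total variation bound and completes the proof of Theorem 3. ∎
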